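# Tracking randomly rewiring recurrent logistic networks at the information limit via retrospective Granger causality analysis

Claude

*Autonomous unpublished manuscript*

Adaptive Granger causality analysis follows a neuronal network as it changes, but it does not tell us how much change can be followed. We answer this question exactly for a recurrent model at any fixed coupling strength. The model has $C$ fully observed logistic neurons with one bin of memory and baseline firing probability $1/2$. Its links have random sources, signs, birth times and life histories, and the degree scale lies between $(\log C)^3$ and $\exp((\log C)^{1/4})$. Suppose that the initial neighbors and the input power are known. As $C$ and then the recording length grow, the least tracking error of any causal method converges to an explicit value, which depends on the life histories only through their energies. A retrospective Granger score test comes arbitrarily close to this value with $O(C^2)$ operations per bin. For all but countably many rewiring rates, it also finds essentially every link that any offline method could find. The proofs rest on a new property of strongly coupled random networks: despite feedback, the inputs of a typical neuron are indistinguishable from independent spike trains over the entire recording.

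Granger causality | recurrent networks | tracking limits | point processes | sparsity

> **Significance.** When a link is missing from an estimated dynamic network, either the method or the data may be at fault. For a random recurrent logistic model, we separate these two explanations. We compute what the spikes reveal about the changing wiring, and we show that a simple test extracts it, provided that the test reexamines old spikes whenever new links are found.

Granger causality (GC) detects a link between two neurons by asking whether one helps to predict the other (1). Sheikhattar et al. (2) made this analysis adaptive by combining sparse point process filters (3) with a forgetting factor and a deviance test. Their estimated links lag behind the true ones, and they describe a trade-off between this delay and accuracy. How much of the resulting error is unavoidable? Existing theory leaves this open for three reasons.

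First, available guarantees for time-varying sparse models (3, 4) concern particular procedures. Results on learning networks from event data (5–7) concern a fixed graph and determine the required recording time at best up to a constant.

Second, exact limits are known for static sparse regression with independent, externally supplied covariates (8, 9). Even there, the known efficient methods fall short of the limit, and there is evidence that the gap is intrinsic (10, 11).

Third, a network generates its own covariates. In the model below, the absolute weights entering a neuron have a diverging sum, so weak-dependence conditions fail. The classical analysis of dilute asymmetric networks (12) gives independent inputs only while the ancestry of a spike is a tree, which lasts $o(\log C)$ bins. Detecting a link takes far longer.

In this paper, we overcome all three difficulties for a random logistic network with baseline firing probability $1/2$ and known initial neighbors. We prove that the inputs of a neuron stay independent long after the ancestry has ceased to be a tree. We then derive the least tracking error and give an efficient test that attains it.

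Several ideas are borrowed. Eq. **3** has the form of the static mutual information formula of ref. 9. Decoding by a wave that starts from a known boundary is the principle of spatial coupling (13, 14), and staggered transmissions are known to produce such a wave (15). The threshold rule resembles the successive decoder of ref. 16, and ref. 17 uses a known initial support. In our setting the wave is produced by the rewiring, and the codewords are produced by the network being decoded.

## Theory and Algorithms

**Preliminaries and Notations.** Let $x_i(t)=1$ if neuron $i$ spikes in bin $t$, and $x_i(t)=-1$ otherwise. One unit of time has $n$ bins, and the recording lasts $T$ units. All results assume A1–A3.

*A1 (spiking).* The coordinates of $x(0)$ are independent fair signs, independent of the wiring. Given the wiring and the past, the coordinates of $x(t+1)$ are independent, with

$$\mathbb P\big(x_i(t+1)=y\big)=p\big(y\mid (W_tx(t))_i\big),\qquad p(y\mid z):=\tfrac12(1+y\tanh z).\tag{1}$$

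This logistic model is also known as the zero-field kinetic Ising model.

*A2 (rewiring).* Independently for each neuron, incoming links are born on $[-1,T+1]$ by a Poisson process of rate $s$. A link $e$ born at time $b_e$ independently receives a uniformly random source, a fair sign $\sigma_e$, and a life history $f_e$ with law $\pi$. Life histories vanish outside $[0,1)$ and have total variation at most $B$. The link has weight

$$w_{e,t}:=\sigma_ef_e(t/n-b_e)/\sqrt s,$$

and $(W_t)_{ij}$ is the total weight of the links from $j$ to $i$. The *energy* of a history is $E_f:=\int f^2$. The *input power* is $P:=\mathbb E E_f>0$, and it may be arbitrarily large.

*A3 (scaling).* The law $\pi$, the integer $T\ge2$ and the rate $R>0$ are fixed. We let $C\to\infty$ with

$$(\log C)^3\le s\le e^{(\log C)^{1/4}},\qquad (s\log C)/n\to R.$$

Thus $R$ is the number of nats per neuron and bin needed to name the sources of new links.

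The *initial list* of a neuron consists of the sources of its links born before time $0$. A *causal estimator* $\widehat W_t$ is a function of the initial lists and of $x(0),\dots,x(t)$. Its error is

$$\mathrm{MSE}:=\frac1{nTC}\sum_{0\le t<nT}\mathbb E\|\widehat W_t-W_t\|_F^2 .$$

Let $Z$ be standard normal and $\phi_v(u):=\mathbb E\tanh(u+\sqrt vZ)$. Let $\mathrm{ent}(\mu)$ be the entropy of a sign with mean $\mu$. For $0\le v\le P$, define

$$I(v):=\mathbb E\,\mathrm{ent}\big(\phi_v(\sqrt{P-v}\,Z)\big)-\mathbb E\,\mathrm{ent}\big(\tanh(\sqrt PZ)\big).\tag{2}$$

This is the GC per bin carried by Gaussian inputs of power $v$, conditional on the remaining inputs. It is concave and strictly increasing. Writing $\mathbb E[X;A]$ for $\mathbb E[X1_A]$, put

$$\Phi^*(R):=\min_{\theta\ge0}\Big\{I\big(\mathbb E[E_f;E_f\le\theta]\big)+R\,\pi(E_f>\theta)\Big\}.\tag{3}$$

**The Retrospective GC Measure.** Fix a target $i$, write $y_t:=x_i(t+1)$, and let $S$ be its current list of sources. Divide time into blocks of length $\delta$, where $1/\delta$ is an integer. We suppress the rounding of block lengths. Define

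$$\kappa:=\phi_P'(0),\qquad \psi_v(y,u):=\partial_u\log\big(1+y\phi_v(u)\big).$$

On block $\ell$, the fitted weights and the unexplained power are

$$\omega_{\ell,j}:=\frac{1_{\{j\in S\}}}{\kappa\delta n}\sum_{t\in\ell}y_tx_j(t),\qquad v_\ell:=\big(P-\|\omega_\ell\|^2\big)_+ .\tag{4}$$

With residuals $r_t:=\psi_{v_\ell}(y_t,\omega_\ell\cdot x(t))$ for $t\in\ell$, the retrospective GC measure of neuron $j$ is

$$D_j:=\sum_\ell z_{j,\ell}^2,\qquad z_{j,\ell}:=\frac{\sum_{t\in\ell}r_tx_j(t)}{\sqrt{2I'(v_\ell)\,\delta n}}.\tag{5}$$

The sum runs over the last $L$ blocks, or over all blocks if fewer are available. This is a score version of the deviance difference. Old blocks are not discounted. They are refitted with the current list, so they become more informative as their inputs are identified.

> **Algorithm 1: Retrospective GC tracking of one target $i$**
>
> **Input:** the spikes, the initial list $S$, the power $P$, and parameters $\delta,\varepsilon,L$.
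>
> At the end of each block $k=1,2,\dots$:
> 1. Compute Eqs. **4** and **5** on the last $L$ blocks.
> 2. Add to $S$ every $j\ne i$ with $D_j>2(1+\varepsilon)\log C$.
> 3. Recompute $\omega_k$ and project it onto the ball of radius $\sqrt P$.
>
> **Output:** this vector, as row $i$ of $\widehat W_t$ during block $k+1$. The output during block 1 is zero.

Counting evaluations of $\psi$ and $I'$ as single operations, the amortized cost for the whole network is $O(LC^2)$ per bin.

**Statistical Limits of Network Tracking.** We first describe the activity, then the least error, and finally the detectable links. Proofs are in the *SI Appendix*.

*(i) Activity under strong feedback.* Let $N$ be the set of sources of all links into a fixed neuron $i$.

**Theorem 1.** *Assume A1–A3. With probability tending to one over the wiring, the conditional law of $\{x_j(t):j\in N,\ 0\le t\le nT\}$ is within $o(1)$ in total variation of the law of independent fair signs.*

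The proof shows that the network stays among states that it can forget. A refinement, Lemma S6, lets us control false alarms at probabilities below $1/C$.

*(ii) The least tracking error.*

**Theorem 2.** *Assume A1–A3.*

*i) Every causal estimator, whatever its computational cost, satisfies*
$$\liminf_{C\to\infty}\mathrm{MSE}\ge I^{-1}\big((1-1/T)\,\Phi^*(R)\big).$$

*ii) For every $\eta>0$ there are $\delta,\varepsilon,L$, independent of $C$ and $T$, for which Algorithm 1 satisfies*
$$\limsup_{C\to\infty}\mathrm{MSE}\le I^{-1}\big(\Phi^*(R)\big)+\eta .$$

The least error in long recordings is therefore $I^{-1}(\Phi^*(R))$.

*(iii) The detectable links.* Let $\theta^*$ attain the minimum in Eq. **3**. Call a link *strong* if its energy exceeds $\theta^*$, and *weak* otherwise.

**Theorem 3.** *Assume A1–A3, and let $\Phi^*$ be differentiable at $R$, which excludes only countably many rates. Fix a target and $\eta>0$.*

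*i) There are $\delta,\varepsilon,L$, independent of $C$ and $T$, such that the following holds with probability tending to one. Algorithm 1 lists all but $\eta sT$ of the strong links born in $[0,T-L\delta]$ within time $L\delta$ of their birth. Only $o(s)$ neurons are listed without a link from them having been born.*

*ii) Fix $M$, and let $T$ and then $C$ be sufficiently large. Any set of at most $MsT$ neurons computed from the initial lists and the entire recording contains, in expectation, the sources of at most $\eta sT$ weak links born in $[0,T]$.*

**Summary of Advantages over Existing Work.** Within the model A1–A3:

i) The upper and lower bounds agree in their constants, and the lower bound covers all causal methods, including forgetting-factor filters.

ii) The covariates are generated in closed loop, and no mixing, eigenvalue or weak-coupling condition is assumed.

iii) Given the initial lists, efficient tracking is as accurate as unrestricted tracking.

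## Applications

**Links with a Fixed Lifetime.** Let $f=\sqrt P$ on $[0,1)$. Then $\Phi^*(R)=\min\{R,I(P)\}$, so $I(P)$ is a capacity for rewiring. For $R<I(P)$, almost every link is found, and the least error $v$ solves

$$I(v)=R.$$

The GC left unexplained per bin thus equals the rate at which rewiring creates information. For $R>I(P)$, no method does better in the long run than reporting an empty network. As $P\to\infty$, the capacity tends to $\log 2$, or one bit per bin.

Conditioning on earlier discoveries matters. Suppose that $R>PI'(P)$, that $\delta$ is small, and that Algorithm 1 starts from an empty list. Then Eq. **S7** shows by induction that it lists only $o(s)$ links. Since $PI'(P)=P\kappa^2/2<0.32$, the initial list more than doubles the rate that this test can follow at strong coupling.

**Gradual and Abrupt Rewiring.** Eq. **3** depends only on the law of the energy. Links that ramp up and fade can therefore be tracked exactly as well as links of the same energy that switch on and off. Under the conditions of Theorem 3, detectability is likewise decided by energy, whatever the peak weight.

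## Discussion and Concluding Remarks

**Summary and Extensions of Our Contributions.** We determined the least tracking error and the detectable links for a strongly coupled, randomly rewiring recurrent network. The analysis also gives the magnitude of GC an operational meaning. A link can be declared once its accumulated GC, conditional on the links known at present, exceeds $\log C$.

**Limitations of Our Approach.**

*Scope of the model.* We have no hidden neurons, stimuli, refractory filters or activity-dependent plasticity. The proofs use random signs and the symmetry between spikes and silences in an essential way. Low firing rates and degrees polynomial in $C$ remain open.

*Interpretation of the limit.* The results are asymptotic, with $T$ fixed as $C$ grows, and we report no experiments at finite size. We do not give an efficient way to acquire the initial lists while the network is rewiring near capacity.

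## References

1. Kim S, Putrino D, Ghosh S, Brown EN (2011) A Granger causality measure for point process models of ensemble neural spiking activity. *PLoS Comput Biol* 7:e1001110.
2. Sheikhattar A, et al. (2018) Extracting neuronal functional network dynamics via adaptive Granger causality analysis. *Proc Natl Acad Sci USA* 115:E3869–E3878.
3. Sheikhattar A, Fritz JB, Shamma SA, Babadi B (2016) Recursive sparse point process regression with application to spectrotemporal receptive field plasticity analysis. *IEEE Trans Signal Process* 64:2026–2039.
4. Bodelet J, La Vecchia D, Lederer J, Chén OY (2026) Local inference for high-dimensional time series. arXiv:2611.09676.
5. Hall EC, Raskutti G, Willett RM (2019) Learning high-dimensional generalized linear autoregressive models. *IEEE Trans Inf Theory* 65:2401–2422.
6. Linkerhägner J, et al. (2026) On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
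7. Mossel E, Sridhar A (2026) Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.
8. Reeves G, Xu J, Zadik I (2019) The all-or-nothing phenomenon in sparse linear regression. *Proc Conference on Learning Theory*.
9. Luneau C, Barbier J, Macris N (2020) Information theoretic limits of learning a sparse rule. arXiv:2006.11313.
10. Takeuchi K (2024) Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.
11. Gamarnik D, Zadik I (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann Stat* 50:880–903.
12. Derrida B, Gardner E, Zippelius A (1987) An exactly solvable asymmetric neural network model. *Europhys Lett* 4:167–173.
13. Kudekar S, Richardson TJ, Urbanke RL (2011) Threshold saturation via spatial coupling. *IEEE Trans Inf Theory* 57:803–834.
14. Donoho DL, Javanmard A, Montanari A (2013) Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans Inf Theory* 59:7434–7464.
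15. Truhachev D, Schlegel C (2012) Coupling data transmission for multiple-access communications. arXiv:1209.5785.
16. Joseph A, Barron AR (2014) Fast sparse superposition codes have near exponential error probability for R < C. *IEEE Trans Inf Theory* 60:919–942.
17. Vaswani N, Lu W (2010) Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Trans Signal Process* 58:4595–4607.
18. Bandeira AS, van Handel R (2016) Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann Probab* 44:2479–2506.
19. Bai ZD, Yin YQ (1986) Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab Theory Relat Fields* 73:555–569.
20. Haagerup U (1979) An example of a non nuclear C*-algebra, which has the metric approximation property. *Invent Math* 50:279–293.
21. Scarlett J, Cevher V (2017) Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans Inf Theory* 63:593–620.

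# SI Appendix

Throughout, $K$ denotes constants independent of $C$, and "whp" means with probability tending to one. Matrix norms are operator norms. Graph distances ignore the directions of links. We set $\Delta:=2(T+2)s$.

## 1. The Information Curve and a Detection Schedule

The derivatives of $p$ satisfy $|\partial_z^kp|\le K_kp$, and Gaussian smoothing preserves this. Hence $\psi_v$ and its derivatives in $u$ and $v$ are bounded.

Let $\beta_\tau$ be a Brownian motion. Both $\phi_{P-\tau}(\beta_\tau)$ and $\phi'_{P-\tau}(\beta_\tau)$ are martingales. Let $U\sim\mathcal N(0,P-v)$, and let $Y$ be a sign with conditional mean $\phi_v(U)$. Itô's formula gives

$$2I'(v)=\mathbb E\frac{\phi_v'(U)^2}{1-\phi_v(U)^2}=\mathbb E\,\psi_v(Y,U)^2.\tag{S1}$$

The function $(a,\mu)\mapsto a^2/(1-\mu^2)$ is jointly convex. So $I'$ is nonincreasing. It is also continuous, with $\kappa^2/2\le I'\le1/2$. We set $I(v):=I(P)$ for $v>P$.

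For a measurable set $A$ of histories, let $v_A:=\mathbb E[E_f;A]$ and $\Phi_R(A):=I(v_A)+R\pi(A^c)$.

**Lemma S1.** *We have $\min_A\Phi_R(A)=\Phi^*(R)$, and some minimizer satisfies $A_0=\{E_fI'(v_{A_0})\le R\}$. The function $\Phi^*$ is concave and 1-Lipschitz. If it is differentiable at $R$, then $\Phi_R(A_k)\to\Phi^*(R)$ implies $\pi(A_k\triangle A_0)\to0$.*

*Proof.* Let $A(v):=\{E_fI'(v)\le R\}$ and
$$\Gamma(v):=I(v)-vI'(v)+\mathbb E\min\{E_fI'(v),R\}.$$
For every $A$,

$$\Phi_R(A)=\Gamma(v_A)+\mathbb E\big[\,|E_fI'(v_A)-R|\,;\,A\triangle A(v_A)\big].\tag{S2}$$

Bounding $I$ by its tangent at $v$ gives $\Phi_R(A(v))\le\Gamma(v)$. The same holds for the set $\{E_fI'(v)<R\}$.

Let $\bar v$ minimize the continuous function $\Gamma$. Then $A_0:=A(\bar v)$ minimizes $\Phi_R$, and the tangent bound is an equality. This forces $I'(v_{A_0})=I'(\bar v)$. As a minimum of affine functions with slopes in $[0,1]$, $\Phi^*$ is concave and 1-Lipschitz.

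At a point of differentiability, every minimizer has $\pi(A^c)=d\Phi^*/dR$. Threshold sets are nested, so all minimizing threshold sets equal $A_0$ up to null sets. Now let $\Phi_R(A_k)\to\Phi^*(R)$, and pass to a subsequence with $v_{A_k}\to v$. Then $v$ minimizes $\Gamma$, so both threshold sets at $v$ equal $A_0$. In particular $\pi(E_fI'(v)=R)=0$, and Eq. **S2** gives the claim. ∎

The next lemma assigns to each history an age $d(f)$ by which it should be detected. Under this schedule, $V(u)$ is the power, $u$ time units ago, of the links that are still undetected now.

**Lemma S2.** *Let $0<R''<R'$. There are $H<\infty$ and a measurable function $d$ with values in $(0,H]\cup\{\infty\}$ such that $V(u):=\mathbb E\int_{-\infty}^{d(f)-u}f^2$ satisfies $I(V(0))\le\Phi^*(R')$ and*

$$\int_0^{d(f)}f(a)^2\,I'\big(V(d(f)-a)\big)\,da\ge R''\quad\text{whenever }d(f)<\infty.\tag{S3}$$

*Moreover, $\{d=\infty\}$ minimizes $\Phi_{R'}$.*

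*Proof.* Take $A_0$ from Lemma S1 at rate $R'$, and start from $V_0\equiv v_{A_0}$. Given $V_k$, set $d_k=\infty$ on $A_0$. Off $A_0$, let $d_k(f)$ be the least $d$ with
$$\int_0^df(a)^2I'(V_k(d-a))\,da=R'.$$
Let $V_{k+1}$ be the profile of $d_k$.

By induction, each $V_k$ is nonincreasing and $B^2$-Lipschitz, and it tends to $v_{A_0}$ at $+\infty$. Indeed, given this for $V_k$, the integral increases continuously to $E_fI'(v_{A_0})>R'$, so $d_k$ is finite off $A_0$. Since $I'$ is nonincreasing, $V_k$ and $d_k$ increase with $k$.

We have $-V_{k+1}'(u)=\mathbb E[f(d_k-u)^2;A_0^c]$ almost everywhere. Averaging the equation for $d_k$ and using $V_k\le V_{k+1}$,

$$R'\pi(A_0^c)=\int_0^\infty I'(V_k)\,(-V'_{k+1})\,du\ \ge\ I(V_{k+1}(0))-I(v_{A_0}).$$

So $I(V_k(0))\le\Phi^*(R')$ for every $k$.

Let $d$ and $V$ be the increasing limits. Then $V$ is the profile of $d$, and the integral in Eq. **S3** equals $R'$ on $\{d<\infty\}$. The same averaging now gives $R'\pi(d<\infty)=I(V(0))-I(V(\infty))$. Hence
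$$\Phi_{R'}(\{d=\infty\})=I(V(0))\le\Phi^*(R').$$

Finally, $d(f)<\infty$ implies $E_fI'(V(\infty))\ge R'$. For large $H$, this gives $E_fI'(V(H-1))\ge R''$ for all such $f$. We may therefore replace every finite value $d>H$ by $H$. This only decreases $V$. ∎

## 2. Properties of the Wiring

**Lemma S3.** *Whp the following hold, uniformly over the bins of $[0,T+1]$.*

*(a) All in-degrees and out-degrees are at most $\Delta$. For any fixed bounded measurable $\chi$, the sum $s^{-1}\sum_e\chi(f_e,t/n-b_e)$ over the links entering, or leaving, any one neuron is within $o(1)$ of its mean.*

*(b) Every set of $k\le C\Delta^{-6}$ neurons spans at most $5k/4$ links.*

*(c) For a given $r=O(\log^2s)$, the ball of radius $r$ is a tree around all but $\sqrt C$ neurons.*

*(d) $\|W_{t+1}-W_t\|=o(1)$.*

*(e) For each fixed $l$, $\|W_t^l\|\le3(l+2)P^{l/2}$.*

By (a) and (b), the entries of $W_t$ are at most $2B/\sqrt s$ in size, and its rows and columns have squared norm $P+o(1)$.

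*Proof.* The links entering a neuron form a marked Poisson process of rate $s$, and so do those leaving it. By Bernstein's inequality, a deviation of $s^{-1/4}$ in (a) has probability at most $2e^{-\sqrt s/K}$. A union bound proves (a).

For (b), the expected number of violating sets is at most
$$\sum_{k\le C\Delta^{-6}}(eC/k)^k(ek\Delta/C)^{5k/4}\le\sum_{k\ge1}(K\Delta^{-1/4})^k\to0.$$

For (c), a ball that is not a tree contains a path from its center that closes on itself and has $j\le2r+1$ links. The expected number of these is at most $\sum_jj\Delta^j/C=C^{-1+o(1)}$. Markov's inequality gives (c).

For (d), each absolute row or column sum of $\sqrt s(W_{t+1}-W_t)$ is bounded by a compound Poisson variable with jumps at most $B$ and mean at most $sB/n$. Whp all of these are $O(\log C)=o(\sqrt s)$.

For (e) we use the moment comparison of ref. 18. Condition on everything except the signs, and put $X:=\sqrt s\,W_t/(2B)$. Its entries are independent, symmetric and bounded by 1. The sums of their variances along rows and columns are at most $\rho:=(P+o(1))s/(4B^2)$.

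Let $q:=\lceil2\log C\rceil$. Expand $\mathbb E\,\mathrm{tr}(X^lX^{l\top})^q$ over closed walks, and group the walks by their pattern of repeated vertices. Only patterns that use each entry an even number of times contribute. Such a pattern has $j\le ql+1$ vertices. Summing along a spanning tree bounds its contribution by $C\rho^{j-1}$.

Let $Y$ be a standard Gaussian square matrix of order $\nu:=\lceil\rho\rceil+ql$. For $Y$, the same pattern contributes at least $\nu\rho^{j-1}$. Therefore
$$\mathbb E\|X^l\|^{2q}\le C\,\mathbb E\|Y^l\|^{2q}.$$

Bai and Yin (19) proved that $\limsup_\nu\|(Y/\sqrt\nu)^l\|\le l+1$ almost surely. This norm is $O(\nu^{-1/2})$-Lipschitz on $\{\|Y\|\le3\sqrt\nu\}$. By Gaussian concentration, it exceeds $l+2$ with probability at most $e^{-\nu/K}$. Since $q=o(\nu)$ and $\mathbb E\|Y/\sqrt\nu\|^{4ql}\le K^q$, we obtain
$$\mathbb E\|Y^l\|^{2q}\le2\big((l+2)\nu^{l/2}\big)^{2q}.$$
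Thus $\|X^l\|>2(l+2)\nu^{l/2}$ has probability at most $2C4^{-q}\le1/C$ for large $C$. As $\nu/\rho\to1$, a union bound over $t$ proves (e). ∎

Apply (a) to the variation of $f$ over an interval of length $2\delta$. For the links into one neuron and $|t-t'|\le2\delta n$, this gives

$$\sum_e(w_{e,t}-w_{e,t'})^2+\sum_e|w_{e,t}^2-w_{e,t'}^2|\le6B^2\delta+o(1).\tag{S4}$$

## 3. Activity Under Strong Feedback

Fix a wiring that satisfies Lemma S3. Set $W_t:=0$ for $t<0$, which extends the spikes backward by independent fair signs. Let $\mathcal F_t$ be generated by the spikes up to bin $t$.

For $m\in[-1,1]^C$, let $\xi$ have independent sign coordinates with means $m$. Define

$$F_t(m):=\mathbb E\tanh(W_t\xi),\qquad M_t^k:=F_{t-1}\circ\dots\circ F_{t-k}\big(x(t-k)\big).$$

The map $F_t$ is odd and multilinear, and $|\partial_jF_{t,i}|\le|(W_t)_{ij}|$. If the ball of radius $k$ around $i$ is a tree, then $M^k_{t,i}=\mathbb E[x_i(t)\mid\mathcal F_{t-k}]$.

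**Lemma S4 (local stability).** *Let $l:=30$ and $r_0:=\Delta^{-70}$. If $C$ is large and $\|m\|^2\le r_0C$, then*
$$\|F_{t+l-1}\circ\dots\circ F_t(m)\|\le\tfrac12\|m\|.$$
*The intermediate iterates have norm at most $K\|m\|$.*

*Proof.* For $t<0$ the iterates vanish, so let $t\ge0$. Write $W=W_t$, $F=F_t$ and $\phi=\phi_P$.

*Step 1: small sets.* Call a set $\mathcal V$ of neurons small if $|\mathcal V|\le C\Delta^{-6}$. Let $|W|_{\mathcal V}$ be the matrix of absolute link weights inside $\mathcal V$. We claim that for small $\mathcal V$ and fixed $k$,
$$\big\|\,|W|_{\mathcal V}^k\big\|\le(k+1)P^{k/2}+o(1).$$
This is a version of Haagerup's inequality (20).

By Lemma S3(b) and the max-flow min-cut theorem, each link in $\mathcal V$ can split one unit of mass between its endpoints so that no neuron receives more than $5/4$. Say that a link other than a loop is *owned* by an endpoint that receives at least $2/3$. Each neuron owns at most one link and meets at most four unowned links.

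Write $|W|_{\mathcal V}=A+A'+A''$ for the links owned by their source, owned by their target, and unowned. Then $\|A''\|=O(s^{-1/2})$. The matrix $A$ has at most one entry per column, and $A'$ has at most one per row. Both therefore have norm at most $\sqrt P+o(1)$. Also $AA'=0$, because no neuron owns two links. Hence $(A+A')^k=\sum_{a=0}^kA'^aA^{k-a}$, and the claim follows.

*Step 2: Gaussian approximation.* We show that $\|F(m)-\phi(Wm)\|=o(\|m\|)$ whenever $\|m\|^2\le Kr_0C$. Put $z:=Wm$ and $d_i:=\sum_jW_{ij}^2m_j^2$, so that $\sum_id_i\le2P\|m\|^2$.

The rows with $d_i\le1/s$ contribute at most $2P\|m\|^2/s$ to $\|d\|^2$. The other rows number at most $2Ps\|m\|^2$, and together with their sources they form a small set $\mathcal V$. On these rows $d_i\le2Bs^{-1/2}(|W|_{\mathcal V}|m|)_i$. Step 1 therefore gives $\|d\|\le K\|m\|/\sqrt s$.

Let $\xi$ have means $\lambda m$, with $0\le\lambda\le1$. Taylor expansion in the $j$th summand gives
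$$\partial_jF_i(\lambda m)=W_{ij}\,\mathbb E\tanh'((W\xi)_i)+O\big(W_{ij}^2|m_j|+|W_{ij}|^3\big).$$
The sum $(W\xi)_i$ has mean $\lambda z_i$ and variance $P-\lambda^2d_i+o(1)$. By Lindeberg replacement,
$$\mathbb E\tanh'((W\xi)_i)=\phi'(\lambda z_i)+O(d_i)+o(1).$$
Multiply by $m_j$, sum over $j$, and integrate over $\lambda$. This yields
$$|F_i(m)-\phi(z_i)|\le K\Big(d_i|z_i|+d_i+\sum_j|W_{ij}|^3|m_j|\Big)+o(1)|z_i|.$$

The left side is at most 2, so $d_i|z_i|$ may be replaced by its square root. The resulting vector has norm at most $(\|d\|\|z\|)^{1/2}$. We have $\|z\|\le K\|m\|$, and the matrix $(|W_{ij}|^3)$ has row and column sums $O(s^{-1/2})$. So every term has norm $o(\|m\|)$.

*Step 3: contraction.* The map $m\mapsto\phi(Wm)$ is $K$-Lipschitz. By Step 2 and Lemma S3(d), the iterates in the lemma are within $o(\|m\|)$ of those defined by $m_0:=m$ and $m_{k+1}:=\phi(Wm_k)$.

The function $\phi'$ is a convolution of symmetric unimodal functions, so $0<\phi'\le\kappa$. Gaussian integration by parts gives, for every $P$,
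$$\kappa\sqrt P=\mathbb E[Z\tanh(\sqrt PZ)]<\mathbb E|Z|<0.8.$$
Write $m_{k+1}=G_kWm_k$, where $G_k$ is diagonal with entries in $[0,\kappa]$.

Let $\mathcal B$ be the set of $i$ with $|(Wm_k)_i|>1/s$ for some $k<l$. Then $|\mathcal B|\le Ks^2\|m\|^2$, so the neurons within distance $2l$ of $\mathcal B$ form a small set $\mathcal V$. Off $\mathcal B$, replace the entries of each $G_k$ by $\kappa$. This changes $m_l$ by $o(\|m\|)$.

At distance more than $l$ from $\mathcal B$, the result now equals $\kappa^lW^lm$. Elsewhere it is bounded coordinatewise by $\kappa^l|W|_{\mathcal V}^l|m|$. Step 1 and Lemma S3(e) give
$$\|m_l\|\le\big(4(l+2)\,0.8^l+o(1)\big)\|m\|,$$
and $4\cdot32\cdot0.8^{30}<1/4$. ∎

**Lemma S5 (forgetting).** *There is $h=O(\log s)$ such that whp $\|M_t^h\|^2\le n^{-20}C$ for all $0\le t\le nT$.*

*Proof.* For fair signs $\xi$, Chebyshev's inequality gives $\mathbb E\tanh^2((W_t\xi)_i)\le\lambda$, where $\lambda<1$ depends only on $P$. The polynomial $F_{t,i}$ has no constant term. By Parseval's identity, it maps independent centered inputs of variance at most $a\le1$ to a centered output of variance at most $\lambda a$. So on a tree of depth $k$ with independent fair leaves, the forecast at the root has second moment at most $\lambda^k$. Choose $k=O(\log s)$ with $\lambda^k\le r_0/8$.

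Call $x(t)$ *good* if $\|M_{t+k}^k\|^2\le r_0C$. States at negative times are good. If $h'\ge k$ and $x(t-h')$ is good, Lemma S4 gives
$$\|M_t^{h'}\|\le K2^{-(h'-k)/l}\sqrt C.$$
Choose $h'=O(\log^2s)$ so that the right side is at most $r_0\Delta^{-k}\sqrt C/8$.

Condition on $\mathcal F_{t-h'}$, with $x(t-h')$ good. Suppose that the ball of radius $k+h'$ around $i$ is a tree. Then the spikes at time $t$ that enter $M^k_{t+k,i}$ are independent, with means $M^{h'}_{t,j}$. Their total variation distance from fair signs is at most the sum of the absolute means. Each $j$ is a leaf for at most $\Delta^k$ roots. Using Lemma S3(c) for the remaining roots,
$$\mathbb E\big[\|M^k_{t+k}\|^2\mid\mathcal F_{t-h'}\big]\le C\lambda^k+\Delta^k\sqrt C\,\|M_t^{h'}\|+\sqrt C\le r_0C/2.$$

Generate the spikes in $(t-h',t]$ from $Ch'$ independent uniform variables. Each variable affects at most $\Delta^{h'+k}=C^{o(1)}$ coordinates of $M^k_{t+k}$. By McDiarmid's inequality, $x(t)$ fails to be good with conditional probability at most $e^{-\sqrt C}$.

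A union bound shows that whp all states up to time $nT$ are good. Since $\log n=O(\log s)$, one more application of Lemma S4 finishes the proof. ∎

Fix a target $i$. Let $\mathcal A_t\in\mathcal F_{t-h}$ be the event that $|M^h_{t,j}|\le n^{-4}$ for every $j$ within distance 3 of $i$. By Lemma S5, whp only $O(n\cdot n^{8}\cdot n^{-20}\Delta^3C)=o(C)$ targets violate some $\mathcal A_t$. Neurons are exchangeable when the wiring is averaged out. So whp our fixed target satisfies every $\mathcal A_t$, and its ball of radius $2h+4$ is a tree. We assume this tree property from now on.

**Lemma S6 (fresh inputs).** *In each of the following cases there is a σ-field $\mathcal G_t\subset\mathcal F_t$ that contains $\mathcal F_{t-h}$, the spikes of $N$ before bin $t$, and the spikes of $i$ up to bin $t$.*

*(a) The σ-field also contains the spikes up to bin $t$ of all neurons at distance more than $2h$ from $i$. Given $\mathcal G_t$, the spikes $x_u(t)$, $u\in N$, are independent with means $M^h_{t,u}$.*

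*(b) For a given $j\notin N\cup\{i\}$, the σ-field also contains the spikes of $j$ before bin $t$. Given $\mathcal G_t$, the spikes $x_u(t)$, $u\in N\cup\{j\}$, are independent with some means $\mu_u$. On $\mathcal A_t$, one source $u_0$ satisfies $|\mu_{u_0}\mu_j|\le K/s$, and all other $u\in N$ satisfy $|\mu_u|\le n^{-4}$.*

*Proof.* Regard the spikes as nodes $(w,t')$ of a directed acyclic graph. If we condition on a set of nodes that is closed under taking ancestors, the other nodes are still generated by Eq. **1**. In each case we condition on the required nodes and all their ancestors.

The nodes $(u,t)$, $u\in N$, and their ancestors after time $t-h$ form disjoint trees. We call their union the *cone*. Its nodes are $(w,t-a+1)$, where $w$ has a directed path of length $a\le h$ to $i$. Since $w$ has no shorter path to $i$, such a node is not an ancestor of the required spikes of $N$ or $i$. Nor can it reach a neuron at distance more than $2h$ by time $t$. This proves (a).

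For (b), suppose that a cone node reaches $j$ by time $t$. Then the tree path from $i$ to $j$ consists of $a$ backward steps to some neuron $w^*$, followed by at most $a-1$ forward steps. The neuron $w^*$ is determined by $j$. Every cone node that reaches $j$ by time $t$ is $(w^*,t-a+1)$ or one of its ancestors. Since $j\notin N$, we have $a\ge2$. Let $u_0$ be the source of $i$ on this path.

If no cone node reaches $j$ by time $t$, or if $a\ge3$, also condition on $(j,t)$ and its ancestors. Only the mean of $x_{u_0}(t)$ can then differ from its value in (a). The change passes through at least two links, so it is at most $2B^2/s$.

If $a=2$, then $j$ is $w^*$ or a target of $w^*$, and so lies within distance 3 of $i$. In this case, condition instead on $(w^*,t-1)$ and its ancestors. After time $t-h$, the ancestries of the nodes $(u,t)$, $u\in N\cup\{j\}$, meet each other or the conditioned set only in these nodes. So the spikes are independent. Each of $u_0$ and $j$ has at most one input fixed by the conditioning. On $\mathcal A_t$, both means are therefore at most $n^{-4}+2B/\sqrt s$ in size. ∎

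*Proof of Theorem 1.* Use Lemma S6(a) to couple the spikes of $N$ with fair signs, one bin at a time. The coupling fails with probability at most
$$\mathbb P\big(\textstyle\bigcup_t\mathcal A_t^c\mid\text{wiring}\big)+(nT+1)\Delta n^{-4}.$$
This tends to zero in probability. ∎

Under the *ideal law*, the vectors $x_t:=x_N(t)$ consist of independent fair signs, and $y_t$ is drawn from $p(\cdot\mid w_t\cdot x_t)$. Here $w_t$ is row $i$ of $W_t$, and we identify the links into $i$ with their sources. The coupling above extends to $y_t$. So an event concerning $(x_t,y_t)_t$ that holds whp under the ideal law also holds whp in the network.

## 4. Analysis of Algorithm 1

Choose $R<R''<R'$, take $d,V,H$ from Lemma S2, and let $\varepsilon$ satisfy $(1+2\varepsilon)R\le R''$. Set $L:=\lceil H/\delta\rceil+2$. We write $o_\delta$ for a quantity that, as $C\to\infty$, is asymptotically bounded by a function of $\delta$ tending to zero. This function may depend on $P,B,R$ only.

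The *restricted run* is Algorithm 1 allowed to add only members of $N$. We analyze it under the ideal law, and then show that whp it equals the actual run.

*Step 1: the statistics of true sources.* Let $\bar w_\ell$ and $\bar f_{e,\ell}$ be the averages of $w_t$ and $f_e(t/n-b_e)$ over block $\ell$. A superscript denotes restriction to a set of coordinates. We claim that whp, for every $S\subset N$ and every block,

$$\|\omega_\ell-\bar w_\ell^S\|=o(1),\qquad v_\ell=\|\bar w_\ell^{N\setminus S}\|^2+o_\delta,\tag{S5}$$

$$(\delta n)^{-1}\textstyle\sum_{t\in\ell}r_t^2=2I'(v_\ell)+o_\delta,\tag{S6}$$

and that, for all but $o(s)$ links $e\in N\setminus S$,

$$\frac{D_e}{2\log C}=\frac1R\sum_\ell\delta\,\bar f_{e,\ell}^{\,2}\,I'(v_\ell)+o_\delta.\tag{S7}$$

First consider the block averages of $\psi_v(y_t,\omega\cdot x_t)x_t$ and of $\psi_v(y_t,\omega\cdot x_t)^2$. Whp they are within $o(1)$ of their means in norm, uniformly over $v\in[0,P]$ and $\|\omega\|\le\sqrt P+1$. Indeed, their projections on unit vectors are averages of $\delta n$ independent sub-Gaussian variables. A net of fixed mesh for $v$, $\omega$ and the unit vector has $e^{O(s)}$ points, and $n/s\to\infty$. Between net points the averages are $K$-Lipschitz, because whp $\|\sum_{t\in\ell}x_tx_t^\top\|\le K\delta n$.

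Next, $\psi_P(y,0)=\kappa y$. Taylor expansion and the central limit theorem give $\mathbb E[y_tx_{t,e}]=\kappa w_{e,t}+o(s^{-1/2})$. This proves the first part of Eq. **S5**, and Eq. **S4** gives the second.

It remains to compute the means at $\omega=\bar w_\ell^S$. Let $g(z,u):=\sum_yp(y\mid z)\psi_v(y,u)$. For $e\notin S$,
$$\mathbb E[\psi_v(y_t,\omega\cdot x_t)x_{t,e}]=w_{e,t}\,\mathbb E\,\partial_zg(w_t\cdot x_t,\ \omega\cdot x_t)+O(1/s).$$
All coefficients are $O(s^{-1/2})$, so on the right we may replace $x_t$ by a Gaussian vector. By Eqs. **S4** and **S5**, at a cost $o_\delta$ in the expectation, we may then replace the two arguments by $U+\sqrt vZ$ and $U$, where $v=v_\ell$ and $U\sim\mathcal N(0,P-v)$ is independent of $Z$. The expectation becomes $2I'(v)$, by Eq. **S1**. The same replacements give Eq. **S6**.

We have shown that
$$\sqrt{s/(\delta n)}\;z_{e,\ell}=\sigma_e\bar f_{e,\ell}\sqrt{2I'(v_\ell)}+o_\delta\max_{t\in\ell}|f_e(t/n-b_e)|+\epsilon_{e,\ell},$$
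with $\sum_e\epsilon_{e,\ell}^2=o(s)$. A link is alive in at most $1/\delta+2$ blocks. Squaring and summing gives Eq. **S7**.

*Step 2: the restricted run keeps to the schedule.* We prove by induction that after block $k$, the list contains all but $o(s)$ of the links with $b_e+d(f_e)\le k\delta$. The initial list gives the case $k=0$, and it contains all links with $b_e<0$.

Assume the claim for $k-1$. By Lemma S3(a), the unlisted links have power at most $V((k-1)\delta-\tau)+o(1)$ at each time $\tau\in[0,k\delta]$. Let $e$ be an unlisted link with $b_e+d(f_e)\in((k-1)\delta,k\delta]$. Its life so far lies in the stored blocks. If block $\ell$ contains time $b_e+a$, then Eq. **S5** and the Lipschitz property of $V$ give
$$v_\ell\le V(d(f_e)-a)+o_\delta.$$

Replacing $\bar f_{e,\ell}$ by $f_e$ in Eq. **S7** costs $O(\delta)$, by bounded variation. Eq. **S3** now gives $D_e/(2\log C)\ge R''/R-o_\delta$ for all but $o(s)$ such links. This exceeds $1+\varepsilon$ for small $\delta$. The number of blocks is fixed, so the induction is complete.

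*Step 3: no other neuron is listed.* Fix $j\notin N\cup\{i\}$, and define
$$\gamma_t:=y_tx_N(t),\qquad\zeta_t:=y_tx_j(t).$$
We have $\psi_v(y,u)=y\,\psi_v(1,yu)$. So the entire restricted run is a function of the sequence $\gamma$, and
$$r_tx_j(t)=\psi_{v_\ell}(1,\omega_\ell\cdot\gamma_t)\,\zeta_t.$$
Let $\mathcal E$ be the event that $\sum_{t\in\ell}r_t^2\le(1+\varepsilon/2)\,2I'(v_\ell)\delta n$ throughout this run. It depends only on $\gamma$. By Eq. **S6**, it holds whp when $\delta$ is small.

Let $\mathbb P_0$ be the law under which $\gamma$ is ideal and the $\zeta_t$ are fair signs, independent of each other and of $\gamma$. Given $\gamma\in\mathcal E$, the variables $z_{j,\ell}$ at any one step are independent and sub-Gaussian with variance proxy $1+\varepsilon/2$. For $0<\lambda<1$, the conditional mean of $\exp(\lambda D_j/(2+\varepsilon))$ is therefore at most $(1-\lambda)^{-L/2}$. Taking $\lambda$ near 1 gives $\varepsilon'>0$ such that

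$$\mathbb P_0\big(\mathcal E,\ D_j>2(1+\varepsilon)\log C\text{ at some step}\big)\le KC^{-1-\varepsilon'}.\tag{S8}$$

We now transfer this bound to the network. By Lemma S6(b), the conditional law of $(x_N(t),x_j(t),y_t)$ has density $\prod_u(1+\mu_ux_u)$ relative to its law with fair inputs. The latter law is invariant under flipping all the signs, and $(\gamma_t,\zeta_t)$ determines the triple up to this flip.

The conditional density of $(\gamma_t,\zeta_t)$ relative to $\mathbb P_0$ is therefore the even part of the product. On $\mathcal A_t$, it differs from 1 by at most
$$|\mu_{u_0}\mu_j|+O(\Delta n^{-4})\le K/s.$$

From the first failure of $\mathcal A_t$ onward, replace $(\gamma_t,\zeta_t)$ by independent draws from $\mathbb P_0$. Given its own past, each term of the modified sequence has a density that has mean 1 and lies within $K/s$ of 1. For fixed $q>1$, the likelihood ratio of the whole sequence thus has $q$th moment at most $(1+K_q/s^2)^{nT}\le2$ under $\mathbb P_0$.

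By Hölder's inequality, the event in Eq. **S8**, intersected with $\bigcap_t\mathcal A_t$, has network probability at most $2(KC^{-1-\varepsilon'})^{1-1/q}$. For large $q$ this is $o(1/C)$. A union bound over $j$ shows that whp the actual run equals the restricted run.

*Proof of Theorem 2, part ii.* By Step 2, the links unlisted after block $k$ have power at most $V(0)+o(1)$ during that block. By Eqs. **S4** and **S5**, whp the squared error during block $k+1$ is at most $V(0)+o_\delta$. The output is bounded and $\mathbb E\|w_t\|^4=O(1)$, so the bound also holds in expectation. The first block adds at most $\delta P+o(1)$ to the MSE. Finally, $V(0)\le I^{-1}(\Phi^*(R'))$. Take $R'$ close to $R$, and then $\delta$ small. ∎

*Proof of Theorem 3, part i.* As $R'\downarrow R$, Lemma S2 gives $\Phi_R(\{d=\infty\})\to\Phi^*(R)$. By Lemma S1, the strong histories with $d=\infty$ then have arbitrarily small probability. Step 2 lists all but $o(s)$ of the other strong links within time $H+\delta\le L\delta$. By Step 3, no neuron outside $N$ is listed. By Eq. **S7**, only $o(s)$ members of $N$ are listed before their link is born. ∎

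## 5. Lower Bounds

Fix the target $i$, and let $\mathcal L$ be its set of links born in $[0,T-1]$. Reveal the entire wiring except the sources of these links. If the sources of the links into $i$ are not distinct, or if there are more than $\Delta$ of them, reveal these sources too. This exception has probability $o(1)$.

Otherwise, reveal for each $e\in\mathcal L$ a randomly ordered set of
$$Q:=\lfloor C/(2\Delta+1)^{2h+6}\rfloor$$
candidates. The set consists of the true source and $Q-1$ decoys. All decoys are drawn without replacement from outside $N$. We have $\log Q\sim\log C$, and whp every decoy is at distance more than $2h$ from $i$.

Given this information, the positions $\alpha=(\alpha_e)$ of the true sources are independent and uniform. The transitions of the other neurons do not involve $\alpha$. So the posterior at time $\tau$ is proportional to
$$\Lambda(\alpha'):=\prod_{0\le t<\tau n}p\big(y_t\mid w_t(\alpha')\cdot x(t)\big).$$

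For $U\subset\mathcal L$, define
$$v_U(t):=\sum_{e\in U}w_{e,t}^2,\qquad \Psi_\tau(U):=\frac1n\sum_{0\le t<\tau n}I(v_U(t))+\frac Rs|\mathcal L\setminus U|.$$
The next lemma adapts the subset counting used for static support recovery (8, 21) to a closed loop. It makes no assumption about the activity of the decoys.

**Lemma S7.** *Fix $\tau\le T$. Draw $\alpha'$ from the posterior at time $\tau$, and let $U_\tau:=\{e:\alpha'_e\ne\alpha_e\}$. Then whp $\Psi_\tau(U_\tau)\le\min\Psi_\tau+o(1)$.*

*Proof.* Let $q_{U,t}$ be the ideal conditional law of $y_t$ given $x_{N\setminus U}(t)$, and put $q_U:=\prod_tq_{U,t}(y_t)$.

Condition on the wiring and the candidates. Let $\alpha'$ differ from $\alpha$ exactly on $U$. Then $w_t(\alpha')\cdot x(t)$ is determined by $x_{N\setminus U}(t)$ and the σ-field of Lemma S6(a). Given these, on $\mathcal A_t$, the law of $y_t$ is at most $(1+n^{-4})^\Delta q_{U,t}$. Conditioning successively gives
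$$\mathbb E\big[\Lambda(\alpha')/q_U\,;\ \textstyle\bigcap_t\mathcal A_t\big]\le(1+n^{-4})^{\Delta nT}\le2.$$
There are at most $2^\Delta$ sets $U$. By Markov's inequality, whp for every $U$, the configurations that differ from $\alpha$ exactly on $U$ have total likelihood at most $e^\Delta Q^{|U|}q_U$.

Now condition only on the revealed information and on the positions outside a set $U'$. In the probability of the spike array, the factor belonging to neuron $i$ is
$$\bar\Lambda:=Q^{-|U'|}\sum_{\alpha'=\alpha\text{ off }U'}\Lambda(\alpha').$$
Replacing this factor by $q_{U'}$ gives another probability law on arrays, so $\mathbb E[q_{U'}/\bar\Lambda]=1$. Hence whp, for every $U'$, the total likelihood of all configurations is at least $e^{-\Delta}Q^{|U'|}q_{U'}$.

Under the ideal law, $\log(q_\emptyset/q_U)$ is a sum of independent terms. Since $\log p$ is Lipschitz in $z$, the term for bin $t$ is at most $K(1+|\sum_{e\in U}w_{e,t}x_{t,e}|)$ in size, and so is sub-Gaussian. Its mean is a difference of conditional entropies. By the central limit theorem and Eq. **2**, this mean is $I(v_U(t))+o(1)$, uniformly in $U$ and $t$. Since $\Delta=o(n)$, whp for every $U$,
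$$\log(q_\emptyset/q_U)=\sum_tI(v_U(t))+o(n).$$

Combine the three estimates, using $(\log Q)/n\sim R/s$. The posterior probability of $U$ is at most
$$\exp\{-n[\Psi_\tau(U)-\min\Psi_\tau-o(1)]\}.$$
Summing over $U$ proves the lemma. ∎

**Lemma S8.** *Partition the histories into finitely many classes, on each of which the energy varies by at most $\eta'$. For $U\subset\mathcal L$, let $a_c$ be the fraction of the class-$c$ links of $\mathcal L$ that lie in $U$. Let $A_r$ be the union of the classes with $a_c>r$. Whp, for every $U$,*
$$\Psi_T(U)\ge(T-1)\Big(\int_0^1\Phi_R(A_r)\,dr-\eta'\Big)-o(1).$$

*Proof.* Discard null classes, and order the others so that $a_1\ge a_2\ge\cdots$. Let class $c$ have probability $\pi_c$ and power $P_c:=\mathbb E[E_f;c]$. Let $g_c\le1/2$ be the slope of the chord of $I$ from $P_1+\dots+P_{c-1}$ to $P_1+\dots+P_c$, with $g_c:=0$ if $P_c=0$.

The class-$c$ links of $U$ have power $u_c(t)\le P_c+o(1)$. Add the classes one at a time. Concavity gives
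$$I(v_U(t))\ge\sum_cg_cu_c(t)-o(1).$$

The set $\mathcal L$ contains $(T-1)s\pi_c+o(s)$ links of class $c$, and their lives lie within $[0,T]$. Hence
$$\frac1n\sum_tu_c(t)\ge(T-1)\,a_c(P_c-\eta'\pi_c)-o(1).$$
The lemma follows from the identity
$$\sum_c\big[a_cg_cP_c+R(1-a_c)\pi_c\big]=\int_0^1\Phi_R(A_r)\,dr.\qquad∎$$

*Proof of Theorem 2, part i.* Since $\eta'$ is arbitrary, Lemma S8 gives $\min\Psi_T\ge(T-1)\Phi^*(R)-o(1)$ whp.

Let $t$ lie in block $k$, and write $U:=U_{k\delta}$. A causal estimator has no more information than the posterior at time $k\delta$. The candidate sets are disjoint, so

$$\mathbb E\|\widehat w_t-w_t\|^2\ge\tfrac12\mathbb E\|w_t(\alpha')-w_t(\alpha)\|^2=\mathbb E\,v_U(t).\tag{S9}$$

By Lemma S7 and Eq. **S4**, whp
$$\min\Psi_{(k+1)\delta}-\min\Psi_{k\delta}\le\Psi_{(k+1)\delta}(U)-\Psi_{k\delta}(U)+o(1)\le\frac1n\sum_{t\in k}I(v_U(t))+3B^2\delta^2+o(1).$$
Also, $\min\Psi_\delta\le\Psi_\delta(\mathcal L)\le\delta I(P)+o(1)$.

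Sum over $k$, take expectations, and apply Jensen's inequality and Eq. **S9**. The argument is the same for every target, so
$$I(\mathrm{MSE})\ge(1-1/T)\Phi^*(R)-(3B^2+1)\delta-o(1).$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 3, part ii.* Choose the classes in Lemma S8 so that each is entirely weak or entirely strong. Compare $U_T$ with the set of weak links of $\mathcal L$. Lemma S7 gives $\Psi_T(U_T)\le T\Phi^*(R)+o(1)$. By Lemma S8, whp
$$\int_0^1\big(\Phi_R(A_r)-\Phi^*(R)\big)\,dr\le\frac{\Phi^*(R)}{T-1}+\eta'+o(1).$$

The number of weak links in $\mathcal L\setminus U_T$ is
$$(T-1)s\int_0^1\pi\big(\{E_f\le\theta^*\}\setminus A_r\big)\,dr+o(s).$$
By Lemma S1, for any $\eta''>0$ its expectation is at most $\eta''sT$ once $\eta'$ is small and $T$ and $C$ are large.

Let $\varrho_e$ be the posterior law of the source of $e$ at time $T$. The probability that $e\notin U_T$ is $\mathbb E\sum_j\varrho_e(j)^2$. Let $\widehat S$ be any set of at most $MsT$ neurons computed from the data. Because the candidate sets are disjoint, the Cauchy–Schwarz inequality gives
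$$\mathbb E\sum_{e\in\mathcal L\text{ weak}}\ \sum_{j\in\widehat S}\varrho_e(j)\le\sqrt{M\eta''}\,sT+o(s).$$
The left side is the expected number of weak links of $\mathcal L$ whose source lies in $\widehat S$. Links born in $(T-1,T]$ add at most $s$ in expectation. Taking $\eta''$ small and $T$ large completes the proof. ∎
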